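# Sudden turns emerge in shallow gradients when less than half of the information is directional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some organisms climb a gradient by steering smoothly, and others by turning abruptly. We determine which is best for an agent with unlimited memory, free to turn in any way, in any dimension $d\ge2$. Its body undergoes isotropic rotational diffusion, and its sensors report the gradient along and across its heading in white noise. In the weak-signal limit we find the maximum speed in closed form, and prove that optimal behaviour has a sharp transition. If the lateral sensors supply at least half of the information, the heading is continuous. If they supply less, it is interrupted by sudden, complete re-orientations. With no lateral sensor, the speed is $\sqrt{2/\pi}$ times that of a purely lateral sensor at the same information rate, and a run and tumble rule comes arbitrarily close to it. If this agent must swim straight between turns, at a limited rate of turning, then the optimal turn angle is exactly $\pi$.

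## Introduction

A bacterium swims straight and then changes direction abruptly, while many larger animals bend their course smoothly. Betancourt et al. [1] proposed that limited information explains such choices. Among strategies without memory, they maximised up-gradient speed at a fixed information rate from heading to action. They found steering best when the agent can tell left from right, and sudden turns better when it cannot.

They left two questions open. An animal with a pair of sensors receives both directional and undirected information, with different noise levels. What is its phase diagram of optimal strategies? And which conclusions survive when the agent has a memory?

Leighton et al. [2] have since bounded the speed of controllers with memory, and shown that reversals, like steering, saturate this bound at low information. But there the noisy channel from heading to action is itself optimised, so the bound does not say what can be done with a given sensor. Analytic work which fixes the sensor has usually restricted the behaviour too. It treats run and tumble [3, 4], motion on a line [5], linear or bilinear feedback [6], or estimation of the gradient alone [7]. Agents with both kinds of sensor have been studied by reinforcement learning [8] and through the infotaxis heuristic [9].

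Here we fix the sensors and optimise over all causal strategies. We work in shallow gradients, the regime in which *E. coli* was shown to be information-limited [4]. The difficulty is that turning changes what is measured, so it might pay to swim sideways in order to learn. We prove that at leading order it does not.

The optimal agent faces its best estimate of the gradient, and its confidence in this estimate is a rescaled Bessel process. The dimension of that process is $1/(1-f)$, where $f$ is the fraction of the information which is directional. Confidence therefore reaches zero precisely when $f<1/2$, and each time it does, the heading is forgotten.

## Results

The agent swims at speed $v_0$ in $d\geq2$ dimensions, with isotropic rotational diffusion $D_r$. We measure time in units of the decorrelation time $1/((d-1)D_r)$, and work in a frame which follows the passive part of the rotation. In this frame the gradient direction $n_t$ is a Brownian motion on the unit sphere, with generator $\nabla^2/(d-1)$ and uniform initial value.

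The agent chooses its orientation $R_t\in SO(d)$. The first column $u_t$ is its heading, so that $\cos\theta=u\cdot n$. Its sensors report

$$
dY=\epsilon\,A R^{\top}n\,dt+dW,\qquad A=\operatorname{diag}(A_1,\dots,A_d),\qquad \sum_k A_k^2=1, \tag{1}
$$

where $W$ is a standard Brownian motion and $0<\epsilon\le1$ is the signal strength.

The first channel measures $\cos\theta$, like the rate of change of concentration along the path. The others measure lateral components, like the difference between two antennae. Some gains may be zero. We write

$$
a=A_1^2,\qquad f=1-a,\qquad i=(d-1)D_r\,\frac{\epsilon^2}{2d}.
$$

To leading order in $\epsilon$, whatever the strategy, $i$ is the sensory information rate in physical units and $f$ is the share carried by the lateral channels (appendix A).

A *strategy* may use the whole past of $Y$, and private randomness, to choose $R_t$. Turns take no time. With the notation $\langle X\rangle_T=T^{-1}\int_0^T\mathbb E X_t\,dt$, the climbing speed is

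$$
v=v_0\liminf_{T\to\infty}\langle u\cdot n\rangle_T ,
$$

and $v_*$ denotes its supremum over strategies. Our upper bounds also hold with $\limsup$. Constants in $O(\cdot)$ may depend on $d$ and $f$, and in Theorem 4 on the allowed turn rate, but never on the strategy.

For any strategy, define the *evidence* $z$ by

$$
dz=-z\,dt+RA\,dY,\qquad z_0=0. \tag{2}
$$

We call $r=|z|$ the *confidence*, and write $c=u\cdot z/r$, with $c=1$ when $r=0$.

## The speed limit

**Theorem 1.** *Fix $d$ and $A$, and let $\delta=1/(1-f)$. As $\epsilon\to0$,*

$$
\frac{v_*}{v_0}=\eta(f)\sqrt{\frac{i}{d(d-1)D_r}}\;\big(1+O(\epsilon^2)\big),
\qquad
\eta(f)=\sqrt{\frac2\delta}\;\frac{\Gamma\!\big(\frac{\delta+1}2\big)}{\Gamma\!\big(\frac\delta2\big)}, \tag{3}
$$

*with $\eta(1)=1$. Turning to face $z$ at intervals $\Delta t\le1$ attains this speed, up to a relative error $O(\epsilon^2+\sqrt{\Delta t})$.*

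Without the factor $\eta$, equation (3) is the low-information steering law of [1], which in the plane agrees with the bound of [2]. Only a purely lateral sensor reaches it. Other values are $\eta(1/2)=\sqrt\pi/2$ and $\eta(0)=\sqrt{2/\pi}$, so a scalar sensor needs $\pi/2$ times as much information for the same speed.

*Proof.* Put $S=RA^2R^\top$ and

$$
LF=\tfrac12\operatorname{tr}(S\,\mathrm{Hess}\,F)-z\cdot\nabla F.
$$

Appendix A shows that, uniformly over strategies,

$$
\langle u\cdot n\rangle_T=\frac\epsilon d\big(\langle u\cdot z\rangle_T+O(\epsilon^2)\big),
\qquad
\langle LF\rangle_T=O(\epsilon^2+1/T). \tag{4}
$$

The second estimate holds for each $C^2$ function $F(z)$ with bounded gradient and a Hessian of at most linear growth.

Let $g=\eta(f)/\sqrt2$. Appendix B constructs such a function $V$ for which the loss $\Lambda=g-u\cdot z-LV$ obeys

$$
\tfrac12\,r(1-c)^2\;\le\;\Lambda\;\le\;3r(1-c)\qquad\text{for all }z,R. \tag{5}
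$$

Taking $F=V$ in (4), every strategy satisfies

$$
\langle u\cdot n\rangle_T=\frac\epsilon d\big(g-\langle\Lambda\rangle_T+O(\epsilon^2+1/T)\big). \tag{6}
$$

Since $\Lambda\ge0$ and $i/(d(d-1)D_r)=\epsilon^2/2d^2$, this gives the upper bound.

If the agent last faced $z$ at time $s\ge t-\Delta t$, then $r_t(1-c_t)\le2|z_t-z_s|$. By Lemma 1 below this has mean $O(\sqrt{\Delta t})$. Equations (5) and (6) then give the lower bound. ∎

The function $V$ weighs noise along $z$ against noise across it. This comparison of radial and tangential motion also appears in the martingale control problem of Cox and Robinson [10]. Here the same control sets the reward as well, and (5) says that the reward always dominates.

## Transition from steering to tumbling

Since turning is free, a smooth strategy can imitate a sudden turn by rotating quickly. The meaningful question is whether good strategies are forced to do so.

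Call a sequence of strategies *optimal* if $\epsilon_j\to0$ and $v_j/v_*(\epsilon_j)\to1$. Take horizons $T_j\to\infty$ long enough that $v_0\langle u\cdot n\rangle_{T_j}\ge(1-o(1))v_j$, and start watching at a uniformly random time in $[0,T_j]$. A *limiting behaviour* is a subsequential limit in law of the resulting paths $(z,u)$. Convergence is locally uniform for $z$, and locally in $L^2$ for $u$.

**Theorem 2.** *Every optimal sequence has a limiting behaviour. In each one, $u=z/|z|$ at almost every time, and the confidence is the stationary solution of*

$$
d(r^2)=(1-2r^2)\,dt+2\sqrt a\;r\,dB, \tag{7}
$$

*with $B$ a Brownian motion. Take the version $u=z/|z|$.*

*(a) If $f\ge1/2$, then $r$ never vanishes and the heading is continuous. For $f>1/2$ we have $1-\mathbb E[u_0\cdot u_t]\sim(D_c/D_r)\,t$ as $t\to0$, where*

$$
\frac{D_c}{D_r}=\frac{f}{2f-1}. \tag{8}
$$

*(b) If $f<1/2$, the heading has no continuous version. The first zero $\tau$ of $r$ is finite, with*

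$$
\mathbb P(\tau<t)=\frac{\sin(\pi\delta/2)}{\pi}\int_0^{1-e^{-2t}}s^{\delta/2-1}(1-s)^{-\delta/2}\,ds. \tag{9}
$$

*On the event $\tau<t$, the heading $u_t$ has mean zero given the history up to $\tau$. If also $f>0$ and $A_2=\dots=A_d$, then this conditional law is uniform on the sphere. Between zeros the heading is continuous, and for $f=0$ it is constant.*

The condition on the lateral gains is automatic in two dimensions. The phase diagram is the same in every dimension:

| Directional share | Optimal behaviour as $\epsilon\to0$ |
|---|---|
| $f=0$ | straight runs and sudden turns |
| $0<f<1/2$ | steering, interrupted by sudden turns |
| $1/2\le f\le1$ | continuous steering |

Here "straight" means with no active turning. For $f=0$ the evidence moves along rays through the origin, as in Walsh's diffusion [11].

The mechanism is simple. Lateral signals are added at right angles to $z$, so they can only lengthen it. The forward signal can also shorten it, and when this channel carries most of the information it can cancel the evidence entirely.

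At $f=1$, equation (8) gives $D_c=D_r$, the optimal controller noise found in [1]. It diverges as $f$ falls to $1/2$. Below this point the turns come in bursts: by (9), a short window contains a complete re-orientation with probability of order $t^{\delta/2}\gg t$. The proof is in appendix C.

## Tumbles and reversals with a scalar sensor

Now let $f=0$, and write $Y$ for the one informative channel. Consider two rules which store a single number $x$, evolving as $dx=-x\,dt+dY$ from $x_0=0$. Both act when $x$ falls to a threshold $-\rho$:

- *Tumble*: take a new, uniformly random orientation, and set $x=0$.
- *Reverse*: replace $u$ by $-u$, and set $x=\rho$.

Triggering tumbles by a threshold on a filtered signal goes back to Strong et al. [3]. The next result compares this rule with all other strategies.

**Theorem 3.** *For $f=0$ and $0<\rho\le1$, the tumble rule has speed $v_*\big(1-O(\epsilon^2+\sqrt\rho\,)\big)$.*

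Thus an agent which neither controls nor knows its turn angles can do as well as any other, at leading order. But it must tumble very often. A limit on the turn rate singles out one angle.

**Theorem 4.** *Let $f=0$ and $\nu>0$. Consider all strategies whose heading is piecewise constant, with arbitrary turn angles $\Delta_k$, and whose number of turns obeys $\limsup_T\mathbb EN_T/T\le\nu$. Define $\rho$ by*

$$
\frac1\nu=2\sqrt\pi\int_0^\rho e^{s^2}ds. \tag{10}
$$

*As $\epsilon\to0$, the supremum of their speeds is*

$$
v_\nu=\big(2\sqrt\pi\,\rho\nu+O(\epsilon^2)\big)\,v_*. \tag{11}
$$

*The reverse rule with a threshold $\rho+O(\epsilon^2)$ belongs to this class and attains (11). Conversely, along any sequence in this class with $\epsilon\to0$ and $v/v_\nu\to1$, the turn angles concentrate at $\pi$:*

$$
\limsup_{T\to\infty}\frac{\mathbb E\sum_{k\le N_T}(1+\cos\Delta_k)}{\mathbb EN_T}\longrightarrow0 .
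$$

Few turns are needed. One reversal per decorrelation time gives $\rho\approx0.275$, and about 97% of the unrestricted optimum. Both theorems are proved in appendix D.

## Conclusion

Both kinds of discreteness found in [1] have counterparts for an agent with real sensor noise and unlimited memory. In shallow gradients, sudden turns are forced exactly when less than half of the information is directional. With a scalar sensor and a limited number of turns, a single turn angle is selected from the continuum.

Between the two extremes lies a phase which combines steering with bursts of re-orientation. Qualitatively this resembles *C. elegans*, which uses both gradual curving and pirouettes [12]. The speed (3) is smooth at $f=1/2$, in keeping with the smooth crossover in performance seen numerically in [8]. The transition would instead show up in turning statistics, through (8) and (9).

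These results are asymptotic in the signal strength, and we do not claim that the transition stays sharp in steep gradients. We have also taken the noise to be white in the measured gradient. An agent which must differentiate a noisy concentration has coloured noise, and its exact optimum remains open. Motor noise or additional roll diffusion can be counted as part of a randomised strategy, so the speed bound of Theorem 1 still applies in their presence.

## Appendix A. The filter at weak signal

We use the standard weak formulation of partially observed control [13]. Under a reference measure, $Y$ is a Brownian motion for a filtration $\mathcal G_t$, the process $R$ is $\mathcal G$-progressive, and $n$ is independent of $\mathcal G_\infty$. Girsanov's theorem then gives the physical law (1) on each finite time interval. This includes every causal feedback rule with private randomness. All expectations below use the physical law.

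Let $\pi_t(\psi)=\mathbb E[\psi(n_t)\mid\mathcal G_t]$. The posterior mean and covariance are $m=\pi(n)$ and $C=\pi(nn^\top)-mm^\top$. For smooth $\psi$, the Kushner–Stratonovich equation [14] reads

$$
d\pi(\psi)=\frac{\pi(\nabla^2\psi)}{d-1}\,dt+\epsilon\big[\pi(\psi n)-\pi(\psi)m\big]\cdot RA\,d\hat W. \tag{12}
$$

Here $d\hat W=dY-\epsilon AR^\top m\,dt$ defines a $\mathcal G$-Brownian motion. We write $\|X\|=(\mathbb E|X|^2)^{1/2}$, using the Frobenius norm for matrices.

**Lemma 1.** *Uniformly over times and strategies,*

$$
\|C-\mathbb 1/d\|=O(\epsilon^2),\qquad \|m-\epsilon z/d\|=O(\epsilon^3),\qquad\|z\|=O(1),
$$

*and*

$$
dz=(-z+b)\,dt+RA\,d\hat W,\qquad\|b\|=O(\epsilon^2). \tag{13}
$$

*Proof.* Suppose $dX=(-kX+P)\,dt+Q\,d\hat W$, with $X_0=0$ and $k\ge1$. Itô's formula gives $\frac d{dt}\|X\|^2\le-\|X\|^2+\|P\|^2+\|Q\|^2$, and hence

$$
\sup_t\|X\|^2\le\sup_t\big(\|P\|^2+\|Q\|^2\big). \tag{14}
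$$

A spherical harmonic $\psi$ of degree $\ell\ge1$ has $\pi_0(\psi)=0$, and decays in (12) at rate $\ell(\ell+d-2)/(d-1)\ge1$. So (14) gives $\|\pi(\psi)\|=O(\epsilon)$.

If $\ell=2$, each component of $\psi n$ is a sum of harmonics of degrees 1 and 3. The noise coefficient in (12) then has norm $O(\epsilon^2)$, and (14) improves to $\|\pi(\psi)\|=O(\epsilon^2)$.

For the mean, (12) reads $dm=-m\,dt+\epsilon\,CRA\,d\hat W$, with $|CRA|\le1$. Therefore

$$
\tfrac d{dt}\mathbb E|m|^4\le-4\,\mathbb E|m|^4+6\epsilon^2\,\mathbb E|m|^2,
$$

and $\mathbb E|m|^4=O(\epsilon^4)$. The entries of $nn^\top-\mathbb 1/d$ are harmonics of degree 2, so the estimate for $C$ follows.

Equation (13) holds with $b=\epsilon Sm$, and (14) then bounds $\|z\|$. Finally, $\zeta=m-\epsilon z/d$ obeys

$$
d\zeta=(-\zeta-\epsilon b/d)\,dt+\epsilon\,(C-\mathbb 1/d)RA\,d\hat W,
$$

and (14) gives $\|\zeta\|=O(\epsilon^3)$. ∎

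Since $\mathbb E[u\cdot n]=\mathbb E[u\cdot m]$, the lemma gives the first estimate in (4). Itô's formula applied to (13) gives the second.

The information rate of a white Gaussian channel with feedback is half the mean conditional variance of its signal [15]. Channel $k$ thus contributes

$$
\tfrac12\epsilon^2A_k^2\,\mathbb E(R^\top CR)_{kk}=\frac{\epsilon^2A_k^2}{2d}+O(\epsilon^4),
$$

which justifies our interpretation of $i$ and $f$.

## Appendix B. The cost of not facing the evidence

**Lemma 2.** *For $0\le a\le1$, the equation*

$$
\tfrac12ar\varphi'+\big(\tfrac12-r^2\big)\varphi=g-r \tag{15}
$$

*has a smooth solution on $[0,\infty)$ for which $r\varphi$ is bounded and $h=-\varphi'$ satisfies $0\le h\le2/(1+a)$.*

*Proof.* For $a=0$ we have $g=1/\sqrt2$, and $\varphi=1/(g+r)$ works.

For $a>0$, recall that $\delta=1/a$, and take

$$
\varphi(r)=2\delta\,r^{-\delta}e^{\delta r^2}\int_0^r s^{\delta-1}e^{-\delta s^2}(g-s)\,ds .
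$$

This solves (15), and rescaling $s$ by $r$ shows that it is smooth at zero. By (3), $g$ is the mean of the density proportional to $s^{\delta-1}e^{-\delta s^2}$. We may therefore replace $\int_0^r$ by $-\int_r^\infty$, which gives $\varphi=O(1/r)$ at infinity. Equation (15) then shows that $h$ is bounded.

Put $k=(1+a)/2$. Differentiating (15) gives

$$
\tfrac12ar\varphi''+(k-r^2)\varphi'-2r\varphi=-1,
$$

so $h(0)=1/k$. Dividing by $r$ and differentiating again,

$$
\mathcal Mh:=\frac a2h''+\Big(\frac kr-r\Big)h'-\Big(\frac k{r^2}+3\Big)h=-\frac1{r^2}.
$$

Also $\mathcal Mr=-4r$.

Fix $\sigma>0$. The function $h-\sigma r$ attains its maximum on $[0,\infty)$. At an interior maximum the equation gives $(k/r^2+3)(h-\sigma r)\le1/r^2$, so the maximum is at most $1/k$.

Similarly, $h+\sigma r$ attains its minimum. At an interior minimum $(k/r^2+3)(h+\sigma r)\ge1/r^2$, so the minimum is positive. Both conclusions also hold if the extremum is at zero. Now let $\sigma\to0$. ∎

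Define $V(z)=\int_0^{|z|}s\varphi(s)\,ds$. Its gradient $\varphi z$ is bounded. Its Hessian $\varphi\mathbb 1-h\,zz^\top/r$ is continuous, and grows at most linearly. With $q=z^\top Sz/r^2$, equation (15) and $\operatorname{tr}S=1$ give

$$
LV=g-r+\tfrac12(a-q)\,rh,\qquad \Lambda=r(1-c)+\tfrac12(q-a)\,rh. \tag{16}
$$

Since $Su=au$ and $0\le S\le\mathbb 1$, we have

$$
-a(1-c^2)\le q-a\le1-c^2.
$$

Lemma 2 gives $ah\le1$, so

$$
\Lambda\ge r(1-c)-\tfrac12r(1-c^2)=\tfrac12r(1-c)^2 .
$$

It also gives $h\le2$, so $\Lambda\le r(1-c)+r(1-c^2)\le3r(1-c)$. This proves (5).

## Appendix C. Limiting behaviour

Here we prove Theorem 2.

### C.1 Passing to the limit

Along an optimal sequence, (5) and (6) imply $\langle r(1-c)^2\rangle_{T_j}\to0$. To remove the factor $r$, take $F=(\sigma^2+r^2)^{1/2}$ in (4). Since $q\le1$, we have $LF\ge\sigma^2/2F^3-r$, and hence

$$
\limsup_j\,\langle\mathbf 1_{r\le\sigma}\rangle_{T_j}=O(\sigma). \tag{17}
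$$

It follows that $\langle1-c\rangle_{T_j}\to0$.

Shift time by the random starting point. Let $M^j=\int RA\,d\hat W$, with quadratic variation $K^j=\int S\,dt$. The paths $K^j$ are uniformly Lipschitz, and $\mathbb E|M^j_t-M^j_s|^4=O(|t-s|^2)$. Together with Lemma 1, this makes $(z^j,M^j,K^j)$ tight.

In any subsequential limit, $M$ is a continuous martingale with quadratic variation $K$, in the filtration $\mathcal F_t$ generated by the limiting paths. Moreover

$$
dz=-z\,dt+dM,\qquad dK=S\,dt,\qquad S\ge0,\qquad\operatorname{tr}S=1 .
$$

The limit $z$ is stationary, because a further shift by $s$ changes the law of the starting time by at most $s/T_j$ in total variation. By (17), $\mathbb P(r_t=0)=0$ for every $t$.

The map $z\mapsto z/|z|$, from locally uniform convergence to $L^2_{\rm loc}$, is continuous at paths whose zero set has measure zero. Since $\langle1-c\rangle_{T_j}\to0$, the headings converge jointly with the rest, to $u=z/|z|$.

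Before the limit, $|(S-a)z|\le|z-ru|$, which tends to zero in mean. So in the limit

$$
Su=au\quad\text{for almost every }t. \tag{18}
$$

If the lateral gains are equal, the identity $S=a\,uu^\top+\frac f{d-1}(\mathbb 1-uu^\top)$ also passes to the limit.

### C.2 Confidence and heading

Itô's formula and (18) give (7), with $B=a^{-1/2}\int u\cdot dM$ when $a>0$. When $a=0$, stationarity forces $r^2=1/2$.

For $a>0$, equation (7) has pathwise unique solutions, so $r$ is a function of $r_0$ and $B$. Its stationary solution is reversible, and $r_t^2$ has the Gamma law with shape $\delta/2$ and rate $\delta$. In law,

$$
r_t^2=e^{-2t}X\big(ae^{2t}/2\big),
$$

where $X$ is a squared Bessel process of dimension $\delta$ started from zero.

We use two classical facts [16, 17]. For $\delta\ge2$, the process $X$ never returns to zero. For $0<\delta<2$, its last zero before time $s$, divided by $s$, has the law $\mathrm{Beta}(1-\delta/2,\delta/2)$. Thus $r$ never vanishes for $f\ge1/2$. For $f<1/2$, $\mathbb P(\tau<t)$ is the probability that this Beta variable exceeds $e^{-2t}$, which is (9).

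Between zeros, Itô's formula and (18) give

$$
du=\frac{dM^\perp}r-\frac f{2r^2}\,u\,dt,\qquad M^\perp=\int(\mathbb 1-uu^\top)\,dM. \tag{19}
$$

The martingale $M^\perp$ is orthogonal to $B$, and its total quadratic variation is $ft$. In particular, for $f=0$ the heading is constant between zeros.

For $f>1/2$ we have $\mathbb E\,r^{-2}=2/(2f-1)<\infty$. So the stochastic integral in (19) is a true martingale, and

$$
1-\mathbb E[u_0\cdot u_t]=\frac f2\int_0^t\mathbb E\big[r_s^{-2}\,u_0\cdot u_s\big]\,ds .
$$

The variables $r_s^{-2}$ are identically distributed, hence uniformly integrable. Continuity of the paths now gives (8), proving part (a).

### C.3 Loss of the heading at a zero

*The case $0<f<1/2$.* Between zeros,

$$
d\log r=\frac{\sqrt a}r\,dB+\Big(\frac{1-2a}{2r^2}-1\Big)dt .
$$

If $\int r^{-2}dt$ stayed finite on approaching a zero, then $\log r$ would have a finite limit. So the integral diverges. By reversibility it also diverges on leaving a zero.

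Enlarge the filtration to $\mathcal H_t$ by revealing the whole path of $B$, and hence of $r$, at time zero. Then $M^\perp$ remains a martingale. Indeed, a bounded function of the increments of $B$ after time $s$ is a constant plus a stochastic integral against those increments, and such an integral is orthogonal to $M^\perp$.

Fix $t$. On $\{\tau<t\}$, let $\tau'<t$ be the last zero before $t$. Choose $s\in(\tau',t)$ as a function of the path of $r$. On $[s,t]$ the coefficient $1/r$ is bounded and $\mathcal H_0$-measurable, so (19) gives

$$
\mathbb E[u_t\mid\mathcal H_s]=u_s\exp\Big(-\frac f2\int_s^tr^{-2}\,dt'\Big).
$$

Condition on $\mathcal F_\tau$ and let $s\downarrow\tau'$. The exponential tends to zero, so $\mathbb E[u_t\mid\mathcal F_\tau]=0$.

With equal lateral gains, (19) has generator $\frac f{2(d-1)r^2}\nabla^2$ on the sphere. The same argument then applies to every spherical harmonic of positive degree. Hence the conditional law is uniform.

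*The case $f=0$.* Here (18) and $\operatorname{tr}S=1$ force $S=uu^\top$. For $s<t$ put

$$
G(s,r)=\operatorname{erf}\Big(r\big/\sqrt{e^{2(t-s)}-1}\Big).
$$

This solves $\partial_sG+\frac12\partial_r^2G-r\partial_rG=0$. It is odd and analytic in $r$, so $G(s,|z|)\,z/|z|$ is smooth in $z$, including at the origin.

The generator differentiates only along the ray through $z$. Therefore $G(s,r_s)u_s$ is a bounded martingale. It vanishes at $\tau$ and tends to $u_t$ as $s\uparrow t$. Optional stopping gives $\mathbb E[u_t\mid\mathcal F_\tau]=0$ on $\{\tau<t\}$.

*Discontinuity.* In either case, suppose the heading had a continuous version. Its value $u_\tau$ would be an $\mathcal F_\tau$-measurable unit vector. Let $t_k$ be the first multiple of $2^{-k}$ strictly after $\tau$. We have shown that $\mathbb E[u_\tau\cdot u_{t_k}]=0$, while continuity would make this tend to 1. This contradiction completes part (b). ∎

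## Appendix D. Turn strategies for a scalar sensor

Throughout, $f=0$. Thus $g=1/\sqrt\pi$, $q=c^2$ and $0\le h\le1$. The signal $Y$ has drift $u\cdot b$, which is bounded by 1 and has norm $O(\epsilon^2)$. Both threshold rules make finitely many turns in expectation on bounded intervals, because $x$ must move by at least $\rho$ between turns.

### D.1 Proof of Theorem 3

Resets only decrease $x^2$, so $\mathbb Ex_t^2$ is bounded uniformly in $\rho$ and $t$. From

$$
x_T=-\int_0^Tx\,dt+Y_T+\rho N_T
$$

we obtain $\rho\,\mathbb EN_T=O(1+T)$.

Let $y=z-(x+\rho)u$. Between tumbles, $dy=-(y+\rho u)\,dt$. At a tumble, $y$ jumps by $-\rho u_{\rm new}$, which has conditional mean zero. Therefore

$$
\mathbb E|y_T|^2+\int_0^T\mathbb E|y|^2\,dt\le\rho^2\,(1+T+\mathbb EN_T),
$$

and $\langle|y|^2\rangle_T=O(\rho)$ for $T\ge1$.

Since $x+\rho\ge0$, we have $r-u\cdot z\le2|y|$. So (5) gives $\langle\Lambda\rangle_T=O(\sqrt\rho)$, and (6) finishes the proof. ∎

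### D.2 Performance of the reverse rule

We now prove Theorem 4. Under the reverse rule, $z=xu$. Take $F(x)$ with $F'=\sqrt\pi\,e^{x^2}\operatorname{erfc}x$, which is bounded on $[-\rho,\infty)$. By differentiation and (10),

$$
\tfrac12F''-xF'=-1,\qquad F(\rho)-F(-\rho)=1/\nu.
$$

Itô's formula for $F(x)$, and then for $x$ itself, gives

$$
\mathbb EN_T/T=\nu+O(\epsilon^2+1/T),\qquad\langle x\rangle_T=2\rho\nu+O(\epsilon^2+1/T).
$$

These estimates are locally uniform in $\rho$, and $d\nu/d\rho<0$. Raising the threshold by $O(\epsilon^2)$ therefore brings the turn rate to at most $\nu$. By (4) and Theorem 1, the resulting speed is (11).

### D.3 Upper bound for arbitrary angles

For a general strategy write

$$
x=u\cdot z,\qquad\alpha=\frac{r+x}2,\qquad\beta=\frac{r-x}2.
$$

Then $\alpha+\beta=r$, and $4\alpha\beta$ is the squared length of the part of $z$ perpendicular to $u$. Set $\omega=e^{-\rho^2}$ and

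$$
\Phi(\beta)=2\int_0^\beta\big(1-\omega e^{s^2}\big)_+\,ds,\qquad
U(z,u)=(1-\omega)\,r+\omega V(z)-\Phi(\beta).
$$

The function $\Phi$ increases strictly from $0$ to $\kappa=\Phi(\rho)$, and is then constant. By (10),

$$
\omega g+\kappa\nu=2\rho\nu. \tag{20}
$$

We claim that, at fixed $u$,

$$
LU+x\le\omega g\qquad(\beta\ne\rho). \tag{21}
$$

Here $L=\frac12\partial_x^2-z\cdot\nabla$. Direct differentiation and (16) give

$$
Lr=\frac{2\alpha\beta}{r^3}-r,\qquad
L\beta=\frac{\alpha\beta}{r^3}-\beta,\qquad
\partial_x\beta=-\frac\beta r,\qquad
LV=g-r+\frac{2\alpha\beta h}r .
$$

For $\beta>\rho$, use $1-\omega\le\rho^2\le\beta r$ and $\omega h\le1$ to get

$$
LU+x-\omega g=2\alpha\beta\Big(\frac{1-\omega}{r^3}+\frac{\omega h}r\Big)-2\beta
\le2\beta\Big(\frac{\alpha(r+\beta)}{r^2}-1\Big).
$$

This is nonpositive because $\alpha(r+\beta)=r^2-\beta^2$.

For $\beta<\rho$, we must also subtract

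$$
L\Phi=2\big(1-\omega e^{\beta^2}\big)\Big(\frac{\alpha\beta}{r^3}-\beta\Big)-\frac{2\omega e^{\beta^2}\beta^3}{r^2}.
$$

The result is

$$
LU+x-\omega g=\frac{2\omega\alpha\beta}{r^2}\Big[\frac{e^{\beta^2}-1}r+rh-e^{\beta^2}(r+\beta)\Big].
$$

This is nonpositive because $e^{\beta^2}-1\le\beta^2e^{\beta^2}\le r\beta e^{\beta^2}$ and $h\le1$. So (21) holds.

To justify Itô's formula, note that near the origin

$$
U=(1-\omega)x+\omega V+2\omega\int_0^\beta(e^{s^2}-1)\,ds.
$$

The last term is of third order in $\beta$, so $U$ is $C^2$ there. Thus $U$ has a bounded, locally Lipschitz gradient, and is $C^2$ off the surface $\beta=\rho$. Mollifying in $z$ at scale $\sigma$ changes $U$ and the inequality (21) by $O(\sigma)$. At fixed $T$ we have $\mathbb EN_T<\infty$, so these errors vanish as $\sigma\to0$.

A turn leaves $z$ unchanged, and moves $\beta$ from $\beta_k^-$ to $\beta_k^+$. It changes $U$ by $\kappa-s_k$, where

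$$
s_k=\kappa-\Phi(\beta_k^-)+\Phi(\beta_k^+)\ge0 .
$$

Itô's formula, with (13), (20) and (21), now gives

$$
\langle x\rangle_T\le2\rho\nu-\kappa\Big(\nu-\frac{\mathbb EN_T}T\Big)-\frac1T\,\mathbb E\sum_{k\le N_T}s_k+O(\epsilon^2+1/T). \tag{22}
$$

Together with (4), this proves the upper bound in (11).

### D.4 The turn angles concentrate at $\pi$

Take a sequence with $\epsilon\to0$ and $v/v_\nu\to1$. All rates below are taken as $T\to\infty$ first, and then along the sequence. By (22), the turn rate tends to $\nu$, and $T^{-1}\mathbb E\sum s_k$ tends to zero.

Fix $0<\sigma\le\rho/4$. Call a turn *good* if $\beta^->\rho/2$ and $\beta^+<\sigma$. For every other turn, $s_k$ is bounded below by a positive constant. The rate of those turns therefore tends to zero.

Suppose that turns $k-1$ and $k$ are both good, at times $t_{k-1}$ and $t_k$, with heading $u^-$ between them. Let $\xi$ obey $d\xi=-\xi\,dt+dY$, restarted from zero at each turn. Let $\xi_k$ be its value just before turn $k$. Then

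$$
z_{t_k}=z^\circ+\xi_ku^-,\qquad z^\circ=e^{-(t_k-t_{k-1})}z_{t_{k-1}} .
$$

Write $\alpha^\circ,\beta^\circ$ for the coordinates of $z^\circ$ relative to $u^-$, so that $\beta^\circ<\sigma$.

The vectors $z_{t_k}$ and $z^\circ$ have the same perpendicular part, so $\alpha^-\beta^-=\alpha^\circ\beta^\circ$. Both $\alpha$ and $\beta$ are 1-Lipschitz in $x$. Hence

$$
|\xi_k|\ge\frac\rho4,\qquad
\alpha^-\le\frac{2\sigma}\rho\,\alpha^\circ\le\frac{2\sigma}\rho\big(\alpha^-+|\xi_k|\big),
$$

and so $\alpha^-\le4\sigma|\xi_k|/\rho\le16\sigma\xi_k^2/\rho^2$.

At turn $k$ we have $r\ge\beta^->\rho/2$. Writing $u^+$ for the new heading,

$$
1+\cos\Delta_k=\tfrac12|u^++u^-|^2\le\Big|u^+-\frac zr\Big|^2+\Big|u^-+\frac zr\Big|^2
=\frac{4(\beta^++\alpha^-)}r\le\frac{8\sigma}\rho\Big(1+\frac{16\xi_k^2}{\rho^2}\Big).
$$

Itô's formula for $\xi^2$ gives $\mathbb E\sum_{k\le N_T}\xi_k^2=O(T)$. The remaining turns contribute at most 2 each, and occur at a vanishing rate. Thus

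$$
T^{-1}\,\mathbb E\sum_{k\le N_T}(1+\cos\Delta_k)\le O(\sigma)+o(1).
$$

Since $\sigma$ is arbitrary and the turn rate tends to $\nu>0$, Theorem 4 follows. ∎
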